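# Sharp Threshold for the Majorization Identifiability Criterion on White Wishart Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Dallakyan and Ni proposed identifying a causal graph by assuming that the conditional variances along its ordering are weakly majorized by those along every other ordering. We determine how often any ordering has this property when the covariance matrix of a $p$-variate Gaussian model is Wishart with identity scale and $\nu\ge p$ degrees of freedom. As $p\to\infty$, the probability is $\exp(-\gamma p^3/\nu)+o(1)$, uniformly in $\nu$, where $\gamma=\frac1{4\pi^2}+\frac1{12\sqrt3\,\pi}$. For nondecreasing error variances, the corresponding threshold is of order $p^4$.

Majorization almost surely forces the greedy top-down ordering to minimize the sum of the conditional variances. We show that this last event has probability $\exp(-\gamma p^3/(2\nu))+o(1)$. Hence no condition with this consequence can lower the threshold by more than a factor of two. We also prove a nonasymptotic bound, which shows that the criterion can hold on only an exponentially small fraction of the volume of unit-trace covariance matrices.

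## 1. Introduction

A Gaussian distribution can be written as a linear structural equation model (SEM) in every ordering of its variables. Recovering a directed acyclic graph (DAG) from it therefore requires a condition that singles out an ordering, such as equality of the error variances (Peters & Bühlmann, 2014).

Two methods have grown out of that condition. The *top-down* method repeatedly selects the variable with the smallest conditional variance (Chen et al., 2019; Park, 2020). The *minimum-trace* method minimizes the sum of the conditional variances over all orderings (Loh & Bühlmann, 2014; Aragam et al., 2019). Chang & Kim (2025) show that both are correct when the error variances are nondecreasing along the causal ordering. Dallakyan & Ni (2024) introduce a weaker assumption, based on weak majorization, and use it to motivate a greedy minimization of the trace.

These results leave open how much more the majorization assumption covers, and how much further any condition reconciling the two methods could go. The closest work in spirit is Uhler et al. (2013), who measure the volume of distributions that violate strong faithfulness. Borsik & Madarasi (2025) study a combinatorial analogue, the indegree vectors of acyclic orientations, and show that different notions of a most balanced vector can disagree. We know of no earlier estimate of the probability that the majorization assumption can be satisfied.

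In this paper, we answer both questions for white Wishart covariance matrices. Majorization lowers the required degrees of freedom from order $p^4$ to order $p^3$. The best possible condition under which both methods are correct gains a further factor of exactly two. The proofs represent the top-down Cholesky factorization as a system of random walks from which the lowest is removed at each step.

## 2. Preliminaries

Let $X\sim N_p(0,\Sigma)$ with $\Sigma$ positive definite, and write $V(j\mid S)=\operatorname{var}(X_j\mid X_S)$. This quantity is nonincreasing in $S$.

The **pivot** of node $j$ in an ordering $\rho$ is $y_\rho(j)=V(j\mid S)$, where $S$ is the set of predecessors of $j$. The pivots are the squared diagonal entries of the Cholesky factor in that ordering, and they are the error variances of the corresponding SEM. Their sum is the **trace** of $\rho$. Rearranging a segment of consecutive nodes changes only the pivots of that segment and preserves their product.

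An ordering is **top-down** if each node minimizes $V(\cdot\mid S)$ among the nodes outside its predecessor set $S$. For a complete DAG, the strict version of this property is the forward condition of Park (2020).

Throughout, $C$ and $\kappa$ denote positive constants that may change from line to line.

### 2.1. Majorization

We write $x\prec_w y$ if, for every $k$, the sum of the $k$ largest entries of $x$ is at most that of $y$. Equivalently (Marshall et al., 2011, Section 4.B),

$$\sum_j(x_j-t)_+\le\sum_j(y_j-t)_+\quad\text{for all real }t.\tag{1}$$

Call $\rho$ **least** if $y_\rho\prec_w y_\tau$ for every ordering $\tau$. Assumption 1 of Dallakyan & Ni (2024) says that the causal ordering is least.

By (1), entries common to two vectors can be cancelled. Thus every segment of a least ordering is least for its covariance matrix conditional on the earlier nodes. The same holds for minimum-trace orderings.

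For two orderings $\rho,\tau$, put

$$\Delta(t)=\sum_j(\log y_\tau(j)-t)_+-\sum_j(\log y_\rho(j)-t)_+ .$$

Call $\rho$ **log-least** if $\Delta\ge0$ for every $\tau$. A log-least ordering is least (Marshall et al., 2011, Section 5.A). Direct integration also gives

$$\sum_j y_\tau(j)-\sum_jy_\rho(j)=\int_{\mathbb R}e^t\Delta(t)\,dt.\tag{2}$$

## 3. Weak majorization and earlier conditions

We compare three sets of covariance matrices:

- $\mathcal I$: some ordering has nondecreasing pivots.
- $\mathcal M$: some ordering is least.
- $\mathcal T$: some top-down ordering has minimum trace.

The set $\mathcal M$ consists of the matrices generated by at least one Gaussian SEM satisfying the majorization assumption. Any condition under which the causal ordering is both top-down and minimum-trace can cover only matrices in $\mathcal T$.

Call $\Sigma$ **generic** if the numbers $V(j\mid S)$, $j\notin S$, are all distinct.

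**Proposition 3.1.** *Lebesgue-almost every $\Sigma$ is generic. For generic $\Sigma$, a least ordering must be the unique top-down ordering. Consequently, $\mathcal I\subseteq\mathcal M\subseteq\mathcal T$ up to a null set.*

The proof is in Appendix A. For generic matrices, then, majorization implies Park's forward condition.

**Remark 3.2.** Theorem 4.1 in the April 2024 version of Dallakyan & Ni states that Park's conditions imply majorization. This fails even when both the forward and backward conditions hold in the form used in its proof:

$$\begin{aligned}V(j\mid1,\dots,j-1)&<V(k\mid 1,\dots,j-1)&&(k>j),\\ V(j\mid1,\dots,j-1)&>V(i\mid\{1,\dots,j\}\setminus i)&&(i<j).\end{aligned}$$

Take

$$X_1=\varepsilon_1,\quad X_2=2X_1+\varepsilon_2,\quad X_3=\varepsilon_3,\quad X_4=\tfrac12X_1+2X_3+\varepsilon_4,$$

with error variances $(3,1,4,2)$. The smallest forward right-hand sides, for $j=1,2,3$, are $4,4,18$. The largest backward right-hand sides, for $j=2,3,4$, are $3/13,1,1$. Both conditions therefore hold. However, the ordering $(3,4,1,2)$ has pivots $(4,\frac{11}4,\frac{24}{11},1)$, whose sum is less than $10$.

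## 4. The threshold for majorization

Let $P_{p,\nu}$ be the $p\times p$ Wishart law with identity scale and an integer number $\nu\ge p$ of degrees of freedom. Our first result limits every condition that reconciles the two methods.

**Theorem 4.1.** *There are absolute constants $C,\kappa>0$ such that, for all $\nu\ge p$,*

$$P_{p,\nu}(\mathcal M)\le P_{p,\nu}(\mathcal T)\le C\exp\{-\kappa\min(p,\;p^3/\nu)\}.$$

For $\nu=p+1$, the Wishart density is proportional to $e^{-\operatorname{tr}\Sigma/2}$. Then $\Sigma/\operatorname{tr}\Sigma$ is uniformly distributed. Since our three sets are invariant under multiplication by positive scalars, we obtain a statement about volume.

**Corollary 4.2.** *Among positive definite $p\times p$ matrices of unit trace, $\mathcal M$ and $\mathcal T$ occupy a fraction at most $Ce^{-\kappa p}$ of the volume.*

By contrast, almost every matrix has an ordering that satisfies Park's forward condition.

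To see where $p^3$ comes from, note that adjacent pivots are typically about $\sqrt\nu/p$ apart when $\nu\gg p^2$. Conditioning on one more variable changes a pivot by order one. Interacting pairs therefore number about $p^2/\sqrt\nu$, and interacting triples about $p^3/\nu$. An isolated pair can destroy monotonicity, but it always has a least ordering. A triple need not have one. The next theorem makes this picture exact.

**Theorem 4.3.** *Let*

$$\gamma=\frac1{4\pi^2}+\frac1{12\sqrt3\,\pi}\approx0.0406.$$

*As $p\to\infty$, uniformly over $\nu\ge p$,*

$$\begin{aligned}
P_{p,\nu}(\mathcal I)&=\exp\big(-p^2/\sqrt{8\pi\nu}\big)+o(1),\\
P_{p,\nu}(\mathcal M)&=\exp\big(-\gamma p^3/\nu\big)+o(1),\\
P_{p,\nu}(\mathcal T)&=\exp\big(-\gamma p^3/(2\nu)\big)+o(1).
\end{aligned}$$

The two theorems are proved in Appendices D and E, using the lemmas of Appendices B and C.

To cover a fixed probability $\alpha\in(0,1)$, majorization needs $\nu\sim\gamma p^3/\log(1/\alpha)$. Every condition contained in $\mathcal T$ needs asymptotically at least half as many degrees of freedom, and $\mathcal T$ itself attains this bound.

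**Remark 4.4.** Suppose that majorization is checked exactly on the sample covariance of $n\ge p$ observations from $N_p(0,I)$. The population model satisfies the assumption. Nevertheless, if $n=o(p^3)$, the check rejects every ordering with probability tending to one.

## 5. Conclusion and Discussion

For white Wishart matrices, majorization improves the threshold for nondecreasing variances by a factor of order $p$. It is within a factor of two of the best condition that justifies top-down minimization of the trace. When $\nu=O(p^2)$, all such conditions are exponentially unlikely.

Wishart matrices almost surely correspond to complete DAGs, so these results do not describe sparse population models. Finding the corresponding thresholds for sparse random SEMs is a natural next problem. We also do not know whether the exponent $p$ in Corollary 4.2 is optimal.

## A. Proof of Proposition 3.1

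The quantities $V(j\mid S)$ are distinct rational functions of $\Sigma$. Diagonal matrices separate different nodes $j$. Matrices with a single correlated pair separate different sets $S$ for the same $j$. Hence almost every matrix is generic.

We begin with the standard greedy argument for bottleneck objectives (cf. Borsik & Madarasi, 2025). Let $V(j\mid S)$ be the largest pivot of the top-down ordering. In any ordering, the first node $i$ outside $S$ has pivot at least $V(i\mid S)\ge V(j\mid S)$. Thus *the top-down ordering minimizes the largest pivot*.

A least ordering must have the same largest pivot. By genericity, it lists $S$, then $j$, then the remaining nodes. Its segments before and after $j$ are least for their conditional covariance matrices. These matrices are generic, and their top-down orderings are segments of the original top-down ordering. Induction on $p$ proves the second assertion.

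A least ordering has minimum trace, so $\mathcal M\subseteq\mathcal T$ generically. The inclusion $\mathcal I\subseteq\mathcal M$ follows from Chang & Kim (2025, Lemma 4), or from Lemma B.1 below with singleton blocks. ∎

## B. Blocks and triples

The first lemma extends the rearrangement argument of Chang & Kim from single nodes to blocks. Each block is understood conditionally on the preceding blocks.

**Lemma B.1.** *Cut $\rho$ into consecutive blocks $B_1,\dots,B_r$. Suppose that intervals $J_1<\dots<J_r$ partition $\mathbb R$ and that $J_i$ contains the log-pivots of $B_i$.*

1. *If every block is log-least, then $\rho$ is log-least.*
2. *Suppose that every block either is log-least, or has minimum trace and has the log-pivots of all its rearrangements in $J_i$. Then $\rho$ has minimum trace.*

*Proof.* Given $\tau$, let $\tau'$ list the blocks in order, arranging each internally as in $\tau$. Let $\Delta_i$ be the function $\Delta$ comparing $\tau'$ with $\rho$ on $B_i$ alone. Fix $t\in J_i$. Let $A$ consist of all later blocks together with the nodes $j\in B_i$ for which $\log y_{\tau'}(j)>t$.

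Pass from $\tau$ to $\tau'$ by adjacent swaps, each moving a node ahead of a node from a later block. No swap moves a member of $A$ ahead of a nonmember. Each swap preserves the sum of the two log-pivots and cannot increase the pivot of the node moved back. So the sum of the log-pivots over $A$ never increases. Therefore

$$\sum_j(\log y_\tau(j)-t)_+\ge\sum_{j\in A}(\log y_{\tau'}(j)-t)=\sum_j(\log y_\rho(j)-t)_++\Delta_i(t).$$

Thus $\Delta\ge\Delta_i$ on $J_i$, which proves part 1. In part 2, either $\Delta_i\ge0$, or $\Delta_i$ vanishes outside $J_i$ and $\int e^t\Delta_i\,dt\ge0$. Apply (2). ∎

A top-down block of two nodes is log-least, because it minimizes the larger pivot and the product is fixed.

Now take three consecutive nodes of the top-down ordering, relabeled $1,2,3$. Let $L$ be their $3\times3$ block of the Cholesky factor, and put

$$x_i=L_{ii}^2,\quad a=L_{32}^2,\quad b=L_{31}^2,\quad c=L_{21}^2,$$
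$$u=x_2+c-x_1,\qquad v=x_3+a-x_2.$$

The strict top-down inequalities are

$$u>0,\qquad v>0,\qquad u+v>c-b.\tag{3}$$

For $\zeta=(u,v,a,b,c)$, define

$$\begin{aligned}
Q_1&=(b+c)u+bv+b^2-ab,&Q_2&=(b+c)u+(a+b)v+b^2-ac,\\
\psi_M&=\max(u+v+b-a,\,-b),&\psi_T&=\max\{\psi_M,\min(Q_1,Q_2)\}.
\end{aligned}$$

**Lemma B.2.** *Fix $\epsilon>0$. Suppose that $\nu\ge p$, $x_1\ge\nu/2$, and the coordinates of $\zeta$ are $O(\log p)$. For large $p$, whatever the signs in $L$:*

1. *If $\psi_M<-\epsilon$, the triple is not least. If $\psi_M\ge\epsilon$, it is log-least.*
2. *If $\psi_T<-\epsilon$, the triple does not have minimum trace. If $\psi_T\ge\epsilon$, it does.*

*Proof.* Let $\Gamma=LL'$, and set the symmetric weights $\omega_{23}=a$, $\omega_{13}=b$, $\omega_{12}=c$. The diagonal of $\Gamma$ is $x_1+(0,u,u+v+b-c)$. Its other entries are $\pm\sqrt{x_1\omega_{ij}}+O(\log p)$.

Conditioning on $i$ lowers the variance of $j$ by $\omega_{ij}+O(\log^2p/\sqrt\nu)$ and changes the remaining covariance by $O(\log p)$. Hence, in every ordering of the triple,

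$$y(j)=\Gamma_{jj}-\sum_{i\text{ before }j}\omega_{ij}+O(\log^2p/\sqrt\nu).\tag{4}$$

Expanding the identity $\sum\log y(j)=\sum\log x_j$ around $x_1$ gives

$$x_1\sum_j(y(j)-x_j)=\tfrac12\sum_j\big[(y(j)-x_1)^2-(x_j-x_1)^2\big]+o(1).\tag{5}$$

In particular, all six traces differ by $o(1)$.

By (4), the ordering $231$ has pivots $(x_1+u,\;x_3+b,\;x_1-b-c)+o(1)$. Also,

$$x_3-(x_1-b-c)=u+v+b-a.$$

If $\psi_M<-\epsilon$, all three of these pivots exceed $x_3+\epsilon/2$. The sum of the two largest is then smaller than for $123$, so $123$ is not least.

If $\psi_M\ge\epsilon$, then $V(1\mid2,3)<x_3$. The inequalities $u,v>0$ and preservation of products give $V(1\mid2)<x_2$ and $V(2\mid1,3)<x_3$. In any ordering, the last of $1,\dots,j$ to appear therefore has pivot at most $x_j$. So $123$ maximizes the smallest pivot. It also minimizes the largest, and for three numbers with fixed product this makes it log-least.

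For part 2, consider two adjacent nodes with variances $d\le d'$ and correlation $r$, conditional on the earlier nodes. Putting the second one first increases the trace by $r^2(d'-d)$. Thus $213$, $132$ and $312$ cannot improve on $123$. For $231$ and $321$, substituting (4) into (5) gives $Q_1+o(1)$ and $Q_2+o(1)$, respectively. Together with part 1, this proves the claim. ∎

Let $\mu$ be the measure on region (3) under which $u,v$ have Lebesgue measure and $a,b,c$ are independent $\chi_1^2$ variables. Write $\phi,\Phi$ for the standard normal density and distribution function.

**Lemma B.3.** *We have*

$$\mu(\psi_M<0)=2\,\mu(\psi_T<0)=\frac13+\frac{\sqrt3}{\pi}.$$

*Proof.* Fix $a,b,c$ and compute areas in the $(u,v)$-plane. Both regions are empty unless $a>\max(b,c)$. In that case, the triangles $Q_1<0$ and $Q_2<0$ in the positive quadrant lie inside $u+v<a-b$.

If $c<b<a$, the second triangle lies inside the first. The areas for $\psi_M$ and $\psi_T$ are

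$$\frac{(a-b)^2}2\quad\text{and}\quad\frac{b(a-b)^2}{2(b+c)}.$$

If $b<c<a$, the union of the triangles has vertices

$$(0,0),\quad\Big(\frac{ac-b^2}{b+c},0\Big),\quad\Big(\frac{b(a-c)}{b+c},c-b\Big),\quad(0,a-b).$$

It contains the triangle $u+v<c-b$, which (3) excludes. The two areas are

$$\frac{(a-b)^2-(c-b)^2}2\quad\text{and}\quad\frac{(a-c)\{c(c-b)+b(a-b)\}}{2(b+c)}.$$

Adding the areas at $(a,b,c)$ and $(a,c,b)$ gives $(a-b)(a-c)$ for $\psi_M$ and half of that for $\psi_T$. The two measures are therefore $J/2$ and $J/4$, where $J=E[(a-b)_+(a-c)_+]$.

Write $a=Z^2$ with $Z$ standard normal, and let $F=2\Phi-1$. Conditioning on $Z$ gives

$$J=E\big[\{(Z^2-1)F(Z)+2Z\phi(Z)\}^2\big].$$

Put $s=\int\phi^3=1/(2\sqrt3\pi)$. We have $EF^2=1/3$, and integration by parts yields

$$E[ZF\phi]=s,\quad E[Z^3F\phi]=\tfrac43s,\quad E[Z^2\phi^2]=\tfrac13s,$$
$$E[Z^2F^2]=\tfrac13+4s,\qquad E[Z^4F^2]=1+\tfrac{52}3s.$$

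Thus $J=\frac23+12s=\frac23+\frac{2\sqrt3}\pi$. ∎

## C. A random walk representation

Consider $p$ independent decreasing walks

$$R_i(k)=R_i(p)+\sum_{l=k}^{p-1}\xi_{il},\qquad 1\le k\le p,$$

where $R_i(p)\sim\chi^2_{\nu-p+1}$ and $\xi_{il}\sim\chi_1^2$ are all independent. At each time $k$, remove the lowest remaining walk. Let $x_k$ be its height, and let $w_{kl}$, $l<k$, be its earlier steps.

**Lemma C.1.** *The array $(x_k,w_{kl})$ has the law of $(L_{kk}^2,L_{kl}^2)$, where $L$ is the Cholesky factor of a $P_{p,\nu}$ matrix in its top-down ordering.*

*Proof.* In a fixed ordering, the squared Cholesky entries are independent, with $L_{kk}^2\sim\chi^2_{\nu-k+1}$ and $L_{kl}^2\sim\chi_1^2$. This is Bartlett's decomposition (Muirhead, 1982, Theorem 3.2.14). The array $(R_k(k),\xi_{kl})_{l<k}$ has the same law.

The identity ordering is top-down when $L_{ll}^2<\sum_{i=l}^kL_{ki}^2$ for all $l<k$. The corresponding inequalities say that the walks are removed in the order $1,\dots,p$. By exchangeability, both laws in the lemma equal $p!$ times the Bartlett law restricted to these inequalities. ∎

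Let $\mathcal F_k$ record the first $k$ removed walks up to their removal. Given $\mathcal F_k$, the other walks are independent, each conditioned on $R(l)>x_l$ for $l\le k$.

Let $f_k$ be the $\chi^2_{\nu-k+1}$ density and $n_k=p-k+1$. Holding the $x_l$ fixed, define

$$h_k(x)=P(x+\xi_l+\dots+\xi_{k-1}>x_l\text{ for all }l<k),\qquad s_k=\int f_kh_k,$$

where the $\xi_l$ are fresh independent $\chi_1^2$ variables. Given $\mathcal F_{k-1}$, each remaining height at time $k$ has density $f_kh_k/s_k$. Call its distribution function $G_k$. The conditional density of row $k$, relative to Lebesgue measure for $x$ and independent $\chi_1^2$ laws for the steps, is

$$\frac{n_k}{s_k}f_k(x)\{1-G_k(x)\}^{n_k-1}\,\mathbf 1\Big\{x+\sum_{i=l}^{k-1}w_{ki}>x_l\text{ for all }l<k\Big\}.\tag{6}$$

Since $s_k$ is the probability that a fresh walk survives the first $k-1$ barriers, $s_{k+1}/s_k=1-G_k(x_k)$. Conditionally, this is the maximum of $n_k$ independent uniforms. Hence $s_2>\dots>s_{p+1}$ are distributed as the order statistics of $p$ independent uniforms.

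Below, $\zeta_k$ denotes the coordinates of the triple in positions $k,k+1,k+2$.

## D. Proof of Theorem 4.1

We may assume that $p$ is large. Put

$$m=\lfloor p/100\rfloor,\quad\lambda=\min(1,p/\sqrt\nu),\quad g_k=pf_kh_k,\quad E_k=\int_0^{x_k}g_k=p(s_k-s_{k+1}).$$

We will find order $p$ times at which the next triple violates minimum trace with conditional probability at least $\kappa\lambda^2$.

**Step 1: a typical event.** For suitable constants $C,\eta>0$, the following hold with probability at least $1-Ce^{-\kappa p}$:

- $s_{m+1}\ge3/4$.
- At most $m/1000$ of $E_1,\dots,E_m$ are below $\eta$, and $\sum_{k\le m}\log^+(1/E_k)\le Cp$.
- Every walk descends by at most $2m$ up to time $m$.
- Fewer than $\lfloor m/2\rfloor$ walks start below $\nu-C\sqrt\nu$.

All are Chernoff bounds. For the first two, represent the $E_k$ as $pe_k/(e_1+\dots+e_{p+1})$ with independent standard exponentials $e_i$.

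We work on this event in Steps 1 and 2. For $k\le m$, we have $P(\chi^2_{\nu-k+1}>x_k)\ge s_{k+1}\ge3/4$. So $x_k$ is below the mode $\nu-k-1$ of $f_k$. The last two bullets give

$$x_l-x_k\le2m\quad(l<k\le m),\qquad x_k\ge\nu-C\sqrt\nu-4m\ge\nu/2\quad(m/2\le k\le m).\tag{7}$$

**Step 2: the total descent of the pivots is $O(p)$.** We use three monotonicity properties.

(a) The function $h_k$ is nondecreasing, and so is $f_k$ below its mode.

(b) We have $g_{k+1}(x)\ge g_k(x)$ for $x_k\le x\le\nu-k-1$. Indeed, $h_{k+1}(x)=Eh_k(x+\xi)\ge h_k(x)$ there. Log-convexity of the gamma function gives $f_{k+1}(x)/f_k(x)\ge\sqrt{(\nu-k-1)/x}$.

(c) The function $e^{-x/2}h_k(x)$ is nondecreasing for $x\le x_{k-1}$, because there

$$h_k(x)=\int_{x_{k-1}}^\infty h_{k-1}(r)\frac{e^{-(r-x)/2}}{\sqrt{2\pi(r-x)}}\,dr.$$

Properties (a) and (c) imply

$$E_k\le g_k(x_k)\{2+(x_k-x_{k-1})_+\}.\tag{8}$$

Consider a descent $x_j<x_{j-1}$ with $j\le m$. The levels $x\in(x_j,x_{j-1})$ that are exceeded again by time $m$ form an interval $(x_j,x_j+r_j)$. For such a level, let $i>j$ be the first time with $x_i>x$. Then $x<\nu-i-1$, so (a)–(c) and (8) give

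$$g_i(x)\ge g_j(x)\ge e^{(x-x_j)/2}g_j(x_j)\ge\tfrac12E_je^{(x-x_j)/2}.$$

The pair $(i,x)$ determines $j$. Integrating over levels, we get

$$\sum_jz_j\le\sum_{i\le m}E_i\le p,\qquad\text{where }z_j=E_j(e^{r_j/2}-1).$$

Since $r_j=2\log(1+z_j/E_j)\le2z_j+2\log^+(1/E_j)$, it follows that $\sum r_j\le Cp$.

The remaining parts of the descents are last downward crossings. They are disjoint and lie between $x_m$ and $\max_{l\le m}x_l$. By (7), their total length is at most $2m$. Hence

$$\sum_{2\le k\le m}(x_{k-1}-x_k)_+\le Cp.$$

By (7) again, the total ascent between times $m/2$ and $m$ is at most $C(p+\sqrt\nu)$.

Let $\mathcal K$ be the set of even $k$ with $m/2+1\le k\le m-2$. Markov's inequality and (8) now show two things. For any sufficiently large constant $D$, at least 90% of $k\in\mathcal K$ satisfy $x_{k+2}\ge x_k-D$. Also, at least 90% satisfy $g_k(x_k)\ge\kappa\lambda$.

**Step 3: many favorable times.** Let $q_k=P(x_{k+2}\ge x_k-D\mid\mathcal F_k)$. Call $k$ *favorable* if

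$$\nu/2\le x_k\le\nu,\qquad g_k(x_k)\ge\kappa\lambda,\qquad q_k\ge\tfrac12.$$

This is an $\mathcal F_k$-measurable property. By Step 2 and Azuma's inequality along the even times, $\sum_{\mathcal K}q_k\ge0.8|\mathcal K|$ outside an event of probability $Ce^{-\kappa p}$. At least 60% of the $q_k$ are then at least $1/2$. Thus at least half of $\mathcal K$ is favorable with probability $1-Ce^{-\kappa p}$.

**Step 4: producing a violation.** Condition on $\mathcal F_k$ at a favorable time, and let $n=p-k$. Choose an ordered pair of surviving walks and require the following:

- Both lie in $(x_k,x_k+1)$ at time $k$.
- The next step of the first lies in $(2D,2D+1)$.
- The next two steps of the second lie in $(D,D+1)$ and $(3D,3D+1)$.
- Every other survivor is above $x_k-D$ at time $k+2$.

For one survivor, the height $r>x_k$ and the next steps $z,z'$ have density $h_k(r)f_{k+2}(r-z-z')/s_{k+1}$, relative to $dr$ and two $\chi_1^2$ laws. For $r-x_k,z,z'$ bounded by constants, this is at least $\kappa g_k(x_k)/p$. To see this, use monotonicity of $h_k$, the identity $f_{k+2}(y)/f_k(y)=(\nu-k-1)/y$, and boundedness of $(\log f_k)'$ on $[\nu/4,\infty)$. Each chosen walk therefore behaves as required with probability at least $\kappa\lambda/p$.

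Let $q$ be the probability that one survivor, continued without removal, is above $x_k-D$ at time $k+2$. If $x_{k+2}\ge x_k-D$, all but at most one survivor have this property. Splitting the survivors into two halves gives $1/2\le q_k\le2q^{\lfloor n/2\rfloor}$. Hence $q^{n-2}\ge1/16$.

Under the four requirements, the chosen walks are removed at times $k+1$ and $k+2$. Different ordered pairs thus give disjoint events, with total probability at least $\kappa\lambda^2$. On these events,

$$\zeta_k=(0,D,3D,D,2D)+O(1),\qquad\psi_M=-D+O(1),\qquad Q_1=-D^2+O(D).$$

For large $D$, we have $\psi_T<-1$ and all coordinates at most $4D$. This property is $\mathcal F_{k+2}$-measurable, and by Lemma B.2 it excludes $\mathcal T$.

Successive conditioning at the favorable even times gives

$$P_{p,\nu}(\mathcal T)\le Ce^{-\kappa p}+(1-\kappa\lambda^2)^{|\mathcal K|/2}\le Ce^{-\kappa p\lambda^2}.$$

Proposition 3.1 supplies the inequality for $\mathcal M$. ∎

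## E. Proof of Theorem 4.3

We use a variant of the conditional Poisson approximation of Freedman (1974).

**Lemma E.1.** *Let $A_k\in\mathcal F_{k+2}$ be at most $p$ events, and let $\beta_k=P(A_k\mid\mathcal F_k)$. If $\beta_k\le C/p$ and $\sum_kP(A_{k-1}\cap A_k)\to0$, then*

$$E\big[\mathbf 1\{\text{no }A_k\text{ occurs}\}\,e^{\sum_k\beta_k}\big]\to1.$$

*Proof.* Put $Y_k=(1-\mathbf 1_{A_k})e^{\beta_k}$ and $M_k=\prod_{i\le k}Y_i\le e^C$, with $Y_0=1$. Then

$$M_k-M_{k-1}=M_{k-2}(Y_k-1)+M_{k-2}(Y_{k-1}-1)(Y_k-1).$$

The first term has expectation $O(p^{-2})$, because $M_{k-2}$ is $\mathcal F_k$-measurable. The second has expectation $O(P(A_{k-1}\cap A_k)+p^{-2})$. Sum over $k$. ∎

To prove uniformity in the theorem, it suffices to consider sequences with $p^3/\nu\to\theta\in[0,\infty]$. If $\theta=\infty$, all three assertions follow from Theorem 4.1. Assume $\theta<\infty$.

**Step 1: a density bound.** Fix $K\ge2$, and let

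$$H_k=\{n_j/s_j\le Kp\text{ for all }j\le k\}\in\mathcal F_{k-1}.$$

Daniels (1945) shows that increasing uniform order statistics satisfy $P(U_{(i)}<i/(Kp)\text{ for some }i)=1/K$. Therefore $P(H_p^c)\le1/K$. On $H_k$, the factor multiplying the indicator in (6) is at most

$$\bar\lambda=CKp/\sqrt\nu=O(p^{-1/2}).$$

**Step 2: reduction to triples.** Put $\ell=10\log p$. With probability tending to one, all steps are at most $\ell$ and all $x_k\ge\nu/2$. Every increment $x_{k+1}-x_k$ then exceeds $-\ell$.

Call an increment *short* if it is at most $10\ell$. The probability that three consecutive short increments end at some time $j$ for which $H_j$ holds is at most

$$p(11\ell\bar\lambda)^3+o(1)=o(1).$$

Thus, on $H_p$ and outside an event of probability $o(1)$, cutting at the other increments leaves blocks of at most three nodes.

The pivots of a block lie between its first pivot minus $2\ell$ and its last pivot plus $2\ell$. By (4), rearranging a triple moves each pivot by at most $2\ell+o(1)$. Hence the logarithms of the midpoints of the cut increments provide intervals to which Lemma B.1 applies.

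Let $(\mathcal E,\psi)$ be either $(\mathcal M,\psi_M)$ or $(\mathcal T,\psi_T)$, and fix $0<\epsilon<1$. Note that $\psi<\epsilon$ forces $0<u,v<a+1$. Lemmas B.1 and B.2 show that, outside an event of probability $1/K+o(1)$,

$$\{\psi(\zeta_k)\ge\epsilon\text{ for all }k\}\subseteq\mathcal E\subseteq\{\psi(\zeta_k)\ge-\epsilon\text{ for all }k\}.\tag{9}$$

**Step 3: the rate of violations.** For $\delta=\pm\epsilon$, let $A_k=\{\psi(\zeta_k)<\delta\}\cap H_{k+2}$. The density bound and the inequalities $0<u,v<a+1$ give

$$\beta_k\le C\bar\lambda^2=O(1/p),\qquad P(A_{k-1}\cap A_k)\le C\bar\lambda^3=o(1/p).$$

So Lemma E.1 applies. It remains to evaluate $\sum\beta_k$.

Fix $t\in(0,1)$, and put $k=\lceil tp\rceil$ and $z=\Phi^{-1}(t)$. If $H_{k+1}$ fails, then $\beta_k=0$. On $H_{k+1}$, outside an event of probability $o(1)$, the increment into $k$ is not short. The argument of Step 2, applied up to time $k$, then gives $x_k>x_l$ for all $l<k$.

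At such a time, $s_{k+1}=\int_{x_k}^\infty f_k$. Since $s_{k+1}\to1-t$ in probability, we obtain $(x_k-\nu)/\sqrt{2\nu}\to z$.

Now fix a value of $\zeta_k$, and evaluate (6) for $j=k+1,k+2$.

- The constraints with $l<k$ follow from the constraint with $l=k$. Those that remain are exactly (3).
- The local limit theorem for $\chi^2$ densities gives $\sqrt{2\nu}f_j(x_j)\to\phi(z)$.
- We have $n_j/(ps_j)\to1$ and $n_jG_j(x_j)\le\bar\lambda E(x_j-x_{j-1}+\xi)_+\to0$, first for $j=k+1$ and then for $j=k+2$. In particular, $H_{k+2}$ holds.

Dominated convergence therefore gives, in probability,

$$\frac{2\nu}{p^2}\beta_k-\mathbf 1_{H_{k+1}}\phi(z)^2\mu(\psi<\delta)\longrightarrow0.$$

The left side is uniformly bounded, so we may integrate over $t$. Since $\int_0^1\phi(\Phi^{-1}(t))^2dt=1/(2\sqrt3\pi)$, we conclude that $\sum_k\beta_k\le\Lambda_\delta+o_P(1)$, with equality on $H_p$, where

$$\Lambda_\delta=\frac{\theta\,\mu(\psi<\delta)}{4\sqrt3\,\pi}.$$

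The sum is bounded for fixed $K$. Lemma E.1 thus yields

$$\big|P(\text{no }A_k\text{ occurs})-e^{-\Lambda_\delta}\big|\le1/K+o(1).$$

Use (9), let $K\to\infty$, and then let $\epsilon\to0$. The last limit is valid because $\mu(\psi<1)<\infty$ and $\mu(\psi=0)=0$. By Lemma B.3, $\Lambda_0=\gamma\theta$ for $\mathcal M$ and $\Lambda_0=\gamma\theta/2$ for $\mathcal T$.

**Step 4: nondecreasing pivots.** By Proposition 3.1, $\mathcal I$ is almost surely the event that $x_1,\dots,x_p$ has no descent. Take $A_k=\{x_{k+1}<x_k\}\cap H_{k+1}$.

A descent confines $x_{k+1}$ to an interval of length $w_{k+1,k}$, and $E\chi_1^2=1$. Hence $\beta_k\le\bar\lambda$ and $P(A_{k-1}\cap A_k)\le\bar\lambda^2$. Repeating Step 3 with one row in place of two gives, on $H_p$,

$$\sum_k\beta_k=(1+o_P(1))\frac{p^2}{\sqrt{2\nu}}\int\phi^2=(1+o_P(1))\frac{p^2}{\sqrt{8\pi\nu}}.$$

Off $H_p$, the same expression is an upper bound.

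Pass to a subsequence on which $p^2/\sqrt\nu$ converges in $[0,\infty]$. If the limit is finite, Lemma E.1 applies as before. If it is infinite, then $A_k\in\mathcal F_{k+1}$ and successive conditioning give

$$P\Big(\text{no }A_k\text{ occurs},\ \sum_k\beta_k\ge\Lambda\Big)\le e^{-\Lambda}$$

for every $\Lambda$. Letting $\Lambda$ and $K$ tend to infinity shows that $P_{p,\nu}(\mathcal I)\to0$, as required. ∎
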